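\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{remark}{Remark}

\title{A Short Proof of Posterior Consistency for the Physics Based Surrogate Model of Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galaviz, Christen and Capella introduced a surrogate model for Bayesian inverse problems governed by a linear elliptic equation. They showed that a design of resolution $\epsilon$ gives a posterior within total variation distance $K\epsilon/P_Y(y)$ of the exact one. This paper gives a short, self-contained proof of that result and of the error estimates behind it. In the residual norm, the error estimates are a single triangle inequality. The posterior estimate takes one line once the two normalization constants are ordered, and their difference never has to be estimated. The constant $K$ is explicit, and the same line gives a second bound in which $P_Y(y)$ enters only through its logarithm.
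\end{abstract}

\section{Introduction}

Sampling a posterior distribution is expensive when each likelihood evaluation requires solving a partial differential equation (PDE). A surrogate for the forward map lowers the cost but changes the posterior, and one needs to know by how much.

The Physics-Based Surrogate Model of Galaviz, Christen and Capella \cite{GCC} averages a few precomputed PDE solutions. Its coefficients are inverse distance weights of Shepard type \cite{Shepard}, with a distance taken from the weak form of the equation. The main result of \cite{GCC} is that, for a design of resolution $\epsilon$, the exact and surrogate posteriors satisfy
\begin{equation}\label{eq:goal}
\Vert P-\hat P\Vert_{TV}\le \frac{K}{P_Y(y)}\,\epsilon,
\end{equation}
where $P_Y(y)$ is the exact normalization constant \cite[Proposition~2]{GCC}. It rests on a sequence of error estimates for the forward map \cite[Lemma~1, Theorems~2 and~3, Corollary~3.1]{GCC}.

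Two families of results lead from such estimates to \eqref{eq:goal}. The first assumes a Lipschitz observation density and constructs the posterior by disintegration \cite{CCDFM,CPG}. This is the route taken in \cite{GCC}. These results are stated for continuous forward maps. The surrogate has jumps, and \cite{GCC} notes without proof that the hypothesis can be relaxed.

The second family, which follows Stuart \cite{Stuart}, perturbs the log-likelihood. It contains the shortest earlier argument that we know, due to Sprungk \cite[Theorem~8]{Sprungk}; see also Cvetkovi\'c and Lie \cite[Proposition~3.5]{CL}. For likelihoods $\ell,\hat\ell$ with normalization constants $Z,\hat Z$, that argument writes the total variation as an $L^1$ norm and uses the splitting
\begin{equation}\label{eq:split}
\frac{\ell}{Z}-\frac{\hat\ell}{\hat Z}
=\frac{\ell-\hat\ell}{Z}+\hat\ell\,\Bigl(\frac1Z-\frac1{\hat Z}\Bigr).
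\end{equation}
The two terms are bounded separately, the second through an estimate for $|Z-\hat Z|$. Passing from log-likelihoods to forward maps then takes a bound on the size of both maps \cite[Remark~4]{Sprungk}.

Here we observe that the second term never needs to be estimated. By symmetry one may suppose $Z\ge\hat Z$, and then this term is nonpositive. It can be discarded, because a one-sided bound on $P(B)-\hat P(B)$ for all sets $B$ already controls the total variation. We also shorten the analytic part. In the residual norm, familiar from reduced basis methods \cite{RHP}, the structural hypothesis of \cite{GCC} is itself a bound on the distance between two solutions. The error estimates then follow by convexity. Apart from the Lax--Milgram theorem, which defines the forward map, the proofs use only elementary calculus and integration.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} defines the surrogate and proves the existence of designs, the error estimates and the bound \eqref{eq:goal}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:discussion} compares the proof with the earlier ones.

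\section{General setting and notations}\label{sec:setting}

Let $\Theta\subset\mathbb R^d$ be a Borel set with a prior probability measure $\mu$, and let $V$ be a real Hilbert space. The forward map is $\mathcal F:\Theta\to V$, $\mathcal F(\theta)=u_\theta$, and the data are
\[
y=\mathcal H(u_\theta)+\xi,\qquad \xi\sim N(0,\sigma^2I_m).
\]
As in \cite[Sections~2 and~3.5]{GCC}, the observation operator $\mathcal H$ is linear and continuous:
\begin{equation}\label{eq:H}
|\mathcal H(w)|\le C_{\mathcal H}\Vert w\Vert_V,
\end{equation}
where $|\cdot|$ is the Euclidean norm of $\mathbb R^m$. We use $\mathcal H$ and \eqref{eq:H} only on the linear span of the solutions $u_\theta$. This matters for point observations, which need not be continuous on all of $V$ (see Section~\ref{sec:EIT}).

For probability measures on $\Theta$ we write $\Vert P-\hat P\Vert_{TV}=\sup_B|P(B)-\hat P(B)|$, where $B$ ranges over Borel sets.

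\section{Main results}\label{sec:main}

\subsection{The surrogate model method}

The following assumptions of \cite{GCC} are in force throughout.

First, $u_\theta$ is the solution of
\begin{equation}\label{eq:weak}
\mathcal A_\theta(u_\theta,v)=\mathcal L(v)\quad\text{for all } v\in V.
\end{equation}
Here $\mathcal L$ is a bounded linear functional, and $\mathcal A_\theta$ is a bounded bilinear form with $\mathcal A_\theta(v,v)\ge c_\theta\Vert v\Vert_V^2$ and $c:=\inf_\theta c_\theta>0$. By the Lax--Milgram theorem, \eqref{eq:weak} has exactly one solution.

Second, there are a constant $C>0$ and nonnegative functions $F$ and $G$ such that
\begin{equation}\label{eq:structure}
\sup_{\Vert v\Vert_V\le1}|\mathcal A_\theta(u,v)-\mathcal A_{\theta'}(u,v)|\le C\,G(\theta,\theta')F(u).
\end{equation}
The function $G$ is symmetric, $G(\theta,\theta')\to G(\theta,\theta)=0$ as $\theta'\to\theta$, and $C_F:=\sup_\theta F(u_\theta)$ is finite.

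Third, a design $\mathcal D=\{\theta_1,\dots,\theta_n\}\subset\Theta$ and an integer $1\le k\le n$ are given. The set $\mathcal I_\theta$ consists of the $k$ indices $i$ with the smallest values of $G(\theta,\theta_i)$.

In \cite{GCC} the surrogate is taken to be measurable by construction. To make this explicit, we take the functions $G(\cdot,\theta_i)$ to be Borel and break ties in favor of the smaller index. Any other Borel rule for ties works equally well.

\subsection{The surrogate's coefficients}

For $i\in\mathcal I_\theta$ put $r_i=r_i(\theta)=C\,G(\theta,\theta_i)F(u_{\theta_i})$.

\begin{definition}\label{def:surrogate}
The surrogate is $\hat u_\theta=\sum_{i\in\mathcal I_\theta}\alpha_i u_{\theta_i}$. Its coefficients and its error bound are
\[
\alpha_i=\frac{1/r_i}{\sum_{j\in\mathcal I_\theta}1/r_j},
\qquad
\varepsilon_\theta=\frac{k}{\sum_{j\in\mathcal I_\theta}1/r_j}.
\]
If some $r_i$ vanishes, the first such index receives all the weight, and $\varepsilon_\theta=0$.
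\end{definition}

These are the $\alpha_i$ and $\varepsilon_\theta$ of \cite{GCC}. The last case includes every $\theta\in\mathcal D$, and Theorem~\ref{thm:error} below shows that $\hat u_\theta=u_\theta$ there, as prescribed in \cite{GCC}. In all cases,
\begin{equation}\label{eq:weights}
\alpha_i\ge0,\qquad \sum_{i\in\mathcal I_\theta}\alpha_i=1,\qquad \alpha_ir_i=\frac{\varepsilon_\theta}{k}.
\end{equation}
The coefficients come from the Borel functions $G(\cdot,\theta_i)$ by finitely many comparisons and arithmetic operations. Hence $\theta\mapsto\hat u_\theta$ is Borel.

\subsection{Design construction}

\begin{definition}
The design has the \emph{$\epsilon$-approximation property} if $G(\theta,\theta_i)\le\epsilon$ for all $\theta\in\Theta$ and all $i\in\mathcal I_\theta$.
\end{definition}

The theorems below take such a design as given. For completeness we prove the existence statement \cite[Proposition~1]{GCC}. The condition $g(0+)=0$ is implicit there, in the use of $g^{-1}(\epsilon)$.

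\begin{proposition}
Let $\Theta$ be open and $G(\theta,\theta')=g(d_L(f(\theta),f(\theta')))$. Assume that $g$ is increasing with $g(0+)=0$, and that $f$ is a continuous map into a metric space $(L,d_L)$ with totally bounded image. Then, for every $\epsilon>0$ and $k\ge1$, some design has the $\epsilon$-approximation property.
\end{proposition}

\begin{proof}
Choose $a>0$ with $g(2a)\le\epsilon$, and cover $f(\Theta)$ by finitely many open balls of radius $a$ centered in $f(\Theta)$. Their preimages are nonempty open subsets of $\mathbb R^d$, so we can form $\mathcal D$ by taking $k$ distinct points from each. Every $\theta$ lies in one of the preimages, so at least $k$ design points satisfy $G(\theta,\theta_i)\le\epsilon$. The $k$ nearest ones then satisfy it too.
\end{proof}

\subsection{Error estimates}

The next statement contains Lemma~1, Theorems~2 and~3, Corollary~3.1 and Lemma~4 of \cite{GCC}, with the same constants.

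\begin{theorem}\label{thm:error}
The forward map is continuous, and for every $\theta\in\Theta$,
\begin{equation}\label{eq:error}
c_\theta\Vert\hat u_\theta-u_\theta\Vert_V
\le\sup_{\Vert v\Vert_V\le1}|\mathcal A_\theta(\hat u_\theta,v)-\mathcal L(v)|
\le\varepsilon_\theta
\le CC_F\max_{i\in\mathcal I_\theta}G(\theta,\theta_i).
\end{equation}
Under the $\epsilon$-approximation property, the last term is at most $CC_F\epsilon$.
\end{theorem}

\begin{proof}
Define the residual norm $\Vert w\Vert_\theta=\sup_{\Vert v\Vert_V\le1}|\mathcal A_\theta(w,v)|$. Testing with $v=w/\Vert w\Vert_V$ shows that $c_\theta\Vert w\Vert_V\le\Vert w\Vert_\theta$. The supremum in \eqref{eq:error} equals $\Vert\hat u_\theta-u_\theta\Vert_\theta$, so this is the first inequality. Since $\mathcal A_{\theta'}(u_{\theta'},\cdot)=\mathcal L=\mathcal A_\theta(u_\theta,\cdot)$, hypothesis \eqref{eq:structure} at $u=u_{\theta'}$ reads
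\[
\Vert u_{\theta'}-u_\theta\Vert_\theta\le C\,G(\theta,\theta')F(u_{\theta'}).
\]
Letting $\theta'\to\theta$ gives continuity. Taking $\theta'=\theta_i$ and averaging with \eqref{eq:weights} gives the other two inequalities:
\[
\Vert\hat u_\theta-u_\theta\Vert_\theta\le\sum_{i\in\mathcal I_\theta}\alpha_ir_i=\varepsilon_\theta\le\max_{i\in\mathcal I_\theta}r_i.\qedhere
\]
\end{proof}

\subsection{Existence and consistency of the posterior}

Fix $y\in\mathbb R^m$ and let $\kappa=(2\pi\sigma^2)^{-m/2}$. The misfit, likelihood, normalization constant and posterior of the exact model are
\[
t(\theta)=\frac{|y-\mathcal H(u_\theta)|}{\sigma},\qquad
\ell=\kappa e^{-t^2/2},\qquad
Z=P_Y(y)=\int_\Theta\ell\,d\mu,\qquad
P(B)=\frac1Z\int_B\ell\,d\mu.
\]
The same formulas with $\hat u_\theta$ in place of $u_\theta$ define $\hat t$, $\hat\ell$, $\hat Z$ and $\hat P$.

\begin{theorem}\label{thm:main}
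Both $P$ and $\hat P$ are well-defined probability measures. If the design has the $\epsilon$-approximation property, then
\[
\Vert P-\hat P\Vert_{TV}\le\frac{K\epsilon}{\max\{Z,\hat Z\}}\le\frac{K}{P_Y(y)}\,\epsilon,
\qquad\text{where}\quad
K=\frac{\kappa\,C_{\mathcal H}\,C\,C_F}{\sqrt e\,\sigma c}.
\]
\end{theorem}

\begin{proof}
The maps $\theta\mapsto u_\theta$ and $\theta\mapsto\hat u_\theta$ are Borel. Hence $\ell$ and $\hat\ell$ are Borel functions with values in $(0,\kappa]$, so $Z,\hat Z\in(0,\kappa]$ and both posteriors exist.

By \eqref{eq:H} and Theorem~\ref{thm:error},
\begin{equation}\label{eq:delta}
|t-\hat t|\le\delta:=\frac{C_{\mathcal H}CC_F}{\sigma c}\,\epsilon\quad\text{on }\Theta.
\end{equation}
The derivative of $e^{-x^2/2}$ is at most $1/\sqrt e$ in absolute value, so $|\ell-\hat\ell|\le\kappa\delta/\sqrt e=K\epsilon$.

This bound and the first inequality of the theorem are symmetric in the two models, so we may assume $Z\ge\hat Z$. Then, for every Borel set $B$,
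\begin{equation}\label{eq:oneline}
P(B)-\hat P(B)=\int_B\Bigl(\frac{\ell}{Z}-\frac{\hat\ell}{\hat Z}\Bigr)d\mu
\le\int_B\frac{\ell-\hat\ell}{Z}\,d\mu\le\frac{K\epsilon}{Z}.
\end{equation}
Replacing $B$ by its complement changes the sign of the left side, which finishes the proof.
\end{proof}

This establishes \eqref{eq:goal} for every $\epsilon>0$. The constant $K$ does not depend on $\epsilon$, $k$, the design, the prior or the data.

\begin{remark}
The proof applies to any positive, bounded, Lipschitz noise density. One replaces the factor $\kappa/(\sqrt e\,\sigma)$ in $K$ by the Lipschitz constant of that density.
\end{remark}

For informative data the factor $1/P_Y(y)$ makes \eqref{eq:goal} very weak. The following supplement, which is not part of the result of \cite{GCC}, replaces it by the square root of a logarithm.

\begin{corollary}\label{cor:log}
Under the $\epsilon$-approximation property, and with $\delta$ as in \eqref{eq:delta},
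\[
\Vert P-\hat P\Vert_{TV}\le\delta\sqrt{2\log\frac{\kappa}{P_Y(y)}}+\frac{\delta^2}{2}.
\]
\end{corollary}

\begin{proof}
It suffices to prove the stronger bound with $\max\{Z,\hat Z\}$ in place of $P_Y(y)$. That bound is symmetric, so assume again $Z\ge\hat Z$. From $1-e^{-x}\le x$ and $\hat t\le t+\delta$ we get
\[
1-\hat\ell/\ell\le\tfrac12(\hat t^2-t^2)\le\delta t+\tfrac12\delta^2.
\]
The second integral in \eqref{eq:oneline} equals $\int_B(1-\hat\ell/\ell)\,dP$, so $\Vert P-\hat P\Vert_{TV}\le\delta\int t\,dP+\delta^2/2$. The mean $\int t\,dP$ is finite because $t\ell$ is bounded. By Jensen's inequality,
\[
\exp\Bigl(\tfrac12\Bigl(\int t\,dP\Bigr)^2\Bigr)\le\int e^{t^2/2}\,dP=\frac{\kappa}{Z},
\]
that is, $\int t\,dP\le\sqrt{2\log(\kappa/Z)}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Inferring a conductivity on a disk}\label{sec:EIT}

We compute the constants for the first example of \cite{GCC}. The domain $\Omega$ is the unit disk, with polar coordinates $(r,\varphi)$. The conductivity $\lambda_\rho$ equals $1+\rho$ for $r<R$ and $1$ otherwise, where $R<1$ is known and $\rho\in\Theta=[0,10]$. The space $V$ consists of the $H^1$ functions with zero boundary mean, normed by $\Vert\nabla v\Vert_{L^2}$, and
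\[
\mathcal A_\rho(u,v)=\int_\Omega\lambda_\rho\nabla u\cdot\nabla v\,dx,\qquad
\mathcal L(v)=\int_0^{2\pi}v(1,\varphi)\cos4\varphi\,d\varphi.
\]
We may take $c=C=1$, $G(\rho,\rho')=|\rho-\rho'|$ and $F(u)=\Vert u\Vert_V$. The function $u_0=\frac14r^4\cos4\varphi$ represents $\mathcal L$ in $V$. Hence $\Vert\mathcal L\Vert^2=\mathcal L(u_0)=\pi/4$, and coercivity gives $C_F=\sqrt\pi/2$.

The observations are the boundary values at $\varphi_j=2\pi j/10$, $j=0,\dots,9$. They are not continuous on $V$. However, separation of variables shows that every $w$ in the span of the solutions has boundary values $b\cos4\varphi$, and necessarily $b=\mathcal L(w)/\pi$. Since $\sum_j\cos^24\varphi_j=5$, estimate \eqref{eq:H} holds on that span with $C_{\mathcal H}=\sqrt5/(2\sqrt\pi)$.

For $k=2$, a uniform grid of step $h$ containing both endpoints has the $h$-approximation property. Theorem~\ref{thm:main} and Corollary~\ref{cor:log} therefore apply with $\delta=\sqrt5\,h/(4\sigma)$ and $K\epsilon=\kappa\delta/\sqrt e$.

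\subsection{A two-point prior}

The logarithmic factor in Corollary~\ref{cor:log} cannot be improved, beyond a constant, from \eqref{eq:delta} alone. Take $m=\sigma=1$ and $y=0$. Let $\mu$ be uniform on two points at which the exact predictions are $\pm s$, with $s>0$, and the approximate predictions are $\pm s+\delta$. Then $\sqrt{2\log(\kappa/Z)}=s$. The exact posterior is uniform, while the approximate one has weights proportional to $e^{\mp s\delta}$. Their distance is $\frac12\tanh(s\delta)$, which is asymptotic to $s\delta/2$ as $\delta\to0$.

\section{Discussion}\label{sec:discussion}

The proofs of Theorems~\ref{thm:error} and~\ref{thm:main} make up the whole argument for \eqref{eq:goal}. On the analytic side, \cite{GCC} has a residual computation, two separate coercivity arguments and an estimate for a sum of reciprocals. The residual norm lets coercivity be used once. The identity $\varepsilon_\theta=\sum_i\alpha_ir_i$ exhibits the error bound as an average, so the estimate for reciprocals is not needed. The underlying facts in this part are those of \cite{GCC}.

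On the Bayesian side, line \eqref{eq:oneline} replaces the existence lemmas and the perturbation theorem that \cite{GCC} imports, and it covers the discontinuous surrogate directly. Compared with \cite{Sprungk,CL}, it removes the $L^1$ formula for the total variation, the two-term estimate \eqref{eq:split} and the bound on $|Z-\hat Z|$. No sharpness is lost. When $Z\ge\hat Z$, the supremum over $B$ of the second integral in \eqref{eq:oneline} is
\[
\frac{\Vert\ell-\hat\ell\Vert_{L^1(\mu)}+Z-\hat Z}{2Z},
\]
which is exactly the bound \cite[(3.3)]{CL}. That inequality is therefore known, and what we offer is its shorter derivation. So elementary a step may well have been used in other settings.

Two further ingredients come from earlier work. Using the Lipschitz continuity of the Gaussian density itself, which avoids any bound on the size of the forward maps, follows \cite{CCDFM}. That measurability of the forward map suffices for the existence of the posterior is standard; see \cite{Latz}.

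\end{document}
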